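# Containment and Near Neighbor Search in Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric minwise hashing removes the size of a record from its collision probability, but not from the cost of searching. Its query time is $n^\rho$, and $\rho$ tends to 1 as the largest record grows. We show that VC dimension determines when this cost can be removed.

For $n$ records of size at most $M$ and VC dimension $d$, we solve maximum containment search *exactly* in time $|q|^{O(d)}$, independent of both $n$ and $M$. The space is $O_d(nM^d)$ times the logarithm of the maximum query length, and the exponent $d$ is optimal among indexes keyed by sets of words. A hereditary class of collections admits approximate containment search with polynomial space and constantly many probes if and only if its VC dimension is bounded.

The method extends to every $\ell_p$ with $1\le p<\infty$. On data of pseudo-dimension $d$, in any ambient dimension, $(1+\varepsilon)$-approximate near neighbor search needs an overhead of only $(2/\varepsilon)^{O(d)}$ in space and query time, up to logarithmic factors.

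## 1 Introduction

In record matching and plagiarism detection, the task is to find a stored record that contains much of a query. The rest of the record should not matter. Shrivastava and Li [24] pointed out that minwise hashing penalizes long records, and they corrected this bias by asymmetric padding. This paper asks when the rest of the record can also be made irrelevant to the running time.

### 1.1 Set Containment and the Size of the Records

Let $\mathcal C$ be a collection of $n$ *records*. Each is a set of at most $M$ *words* from a universe $\Omega$ of size $D$, where $D$ may be far larger than $M$. Given a query $q\subseteq\Omega$, *maximum inner product search* (MIPS) asks for a record maximizing $|x\cap q|$. Equivalently, it maximizes the *containment* $|x\cap q|/|q|$. In the $c$-approximate version, some record has overlap at least $S_0$, and we must return one with overlap at least $cS_0$.

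The scheme of [24] solves the approximate version with query exponent
$$\rho=\frac{\log\frac{S_0}{2M-S_0}}{\log\frac{cS_0}{2M-cS_0}}.$$
As $M/S_0$ grows, this approaches the cost of a linear scan.

### 1.2 Traces, VC Dimension, and Pseudo-Dimension

The *trace* of a record $x$ on a set $K$ is $x\cap K$. The set $K$ is *shattered* if all its subsets are traces. The *VC dimension* of $\mathcal C$ is the largest size of a shattered set.

For real vectors, the *pseudo-dimension* is the largest number of tests of the form "$x_i>t$" on which the records realize every pattern of answers. The two notions agree on binary data. Both are at most $\log_2n$, and they can be much smaller:

- Vectors with at most $d$ nonzeros have pseudo-dimension at most $d$.
- So do vectors $x_i=\phi_i(\langle a_i,z\rangle)$, where $z\in\mathbb R^d$ varies and the $\phi_i$ are arbitrary monotone functions, because each test is a halfspace in $z$. This includes subspaces, and thresholded or rectified low-rank data.
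- Root-to-node paths in a tree have VC dimension at most 1.

Already $n$ singletons have VC dimension 1 and doubling dimension $\Theta(\log n)$. The algorithms for low ambient or doubling dimension [5, 17] therefore do not cover such data.

### 1.3 Shortcomings of Existing Approaches

Chosen Path [10], supermajority filters [2] and data-dependent hashing [4] give better exponents than the earlier hashing schemes. Their guarantees still carry a factor $n^{\Omega(1)}$ in the query time or in the space per record. Inverted and multi-word indexes [1] are exact, but a query may scan long lists. Tabulating all subsets of records up to the query length takes space about $nM^{|q|}$.

Bounded VC dimension has been used through spanning trees of low crossing number [9], recently for matrix-vector products [3]. These methods save only a fixed power of $n$. Pestov [23] analyzes coordinate sampling in the style of [19] through VC dimension. A single small sample suffices when $D$ is comparable to the threshold, but it misses almost all of a sparse record.

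The closest recent work is by Bressan, Clemente, Fumagalli, Paul-Pena and Seshadhri [7]. For hypergraphs of bidegeneracy $\kappa$, they answer partial match queries with near-linear space, in time exponential in the query length. Such hypergraphs have VC dimension at most $\kappa+1$. We use more space, cover all classes of bounded VC dimension, and obtain time polynomial in the query length.

### 1.4 Our Contributions

Our index stores *counters* in its buckets. The query reconstructs the whole Venn diagram of its inverted lists from their intersections of order at most $d$.

1. **Exact search (Theorem 1).** MIPS and partial match take time $(2+|q|/d)^{O(d)}$, independent of $n$, $M$ and $D$.
2. **Approximate search (Theorem 2).** For fixed $d$ and fixed accuracy, sampling reduces the space to $O(n(M/S_0)^d)$ and the time to $O(|q|)$. The theorem also covers weighted intersection, which [24] proposes as future work.
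3. **Near neighbors (Theorem 3).** In every $\ell_p$ with $p<\infty$, the $(2/\varepsilon)^{O(d)}$ overhead familiar from $\mathbb R^d$ holds for all data of pseudo-dimension $d$.
4. **Lower bounds (Theorems 4 and 5).** The space exponent $d$ is optimal for keyed indexes. Without a bound on the VC dimension, polynomial space forces $\Omega(\log n)$ cell probes for every constant approximation.

Queries are arbitrary throughout, and only the stored data are structured. We do not improve the known exponents for general collections with $d=\Theta(\log n)$.

## 2 Background

### 2.1 Model and Notation

An upper bound $d\ge1$ on the dimension is given. A memory cell holds $O(\log(nD))$ bits, and dictionaries use perfect hashing. Records have identifiers $\mathrm{id}(x)\in\{1,\dots,n\}$. For real vectors we use exact real arithmetic, including powers and exponential random variables. Success probabilities refer to a fixed query. Space bounds hold in expectation.

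Write
$$\Phi_d(m)=\sum_{j\le d}\binom mj\le\big(e(1+m/d)\big)^d .$$

### 2.2 Families of Bounded VC Dimension

**Fact 1** (Sauer–Shelah; see [25]). A family of VC dimension at most $d$ has at most $\Phi_d(m)$ traces on any $m$-set.

**Fact 2** (Dudley's bound and the contraction principle; see [25]). Let $\mathcal A$ be a family of subsets of $\{1,\dots,m\}$ with VC dimension at most $d$. For weights $|w_i|\le1$ and independent uniform signs $\sigma_i$,
$$\mathbb E\max_{A\in\mathcal A}\Big|\sum_{i\in A}\sigma_iw_i\Big|\le C_0\sqrt{dm},$$
where $C_0$ is an absolute constant.

The *one-inclusion graph* of a family joins two members when they differ in exactly one element.

**Fact 3** (Haussler, Littlestone and Warmuth [15]). If a finite family has VC dimension at most $d$, its one-inclusion graph has an orientation with all out-degrees at most $d$. One can be computed deterministically in time polynomial in the size of the graph.

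### 2.3 Vectors as Sets

Let $\mu$ denote length on $\Omega\times\mathbb R$. For $x\in\mathbb R^D$ put
$$E(x)=\{(i,u):\ 0\le u<x_i\ \text{ or }\ x_i\le u<0\}.$$
Then $\mu(E(x)\triangle E(y))=\|x-y\|_1$. The set $E(x)$ is the symmetric difference of $\{(i,u):u<x_i\}$ with a fixed set. Hence the VC dimension of $\{E(x):x\in\mathcal C\}$ equals the pseudo-dimension of $\mathcal C$.

Applying a strictly increasing function to each coordinate preserves the pseudo-dimension. Appending a coordinate raises it by at most one.

## 3 Recovering Traces from Low-Order Intersections

Give each record the value $v(x)=(1,\mathrm{id}(x))\in\mathbb Z^2$, and define
$$N(K)=\sum_{x\supseteq K}v(x),\qquad V_L(\tau)=\sum_{x:\ x\cap L=\tau}v(x).$$
The first entry of $N(K)$ is the size of a $|K|$-way intersection of inverted lists. The first entry of $V_L(\tau)$ is the multiplicity of the trace $\tau$ on $L$. For $K,\tau\subseteq L$, inclusion–exclusion gives
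$$N(K)=\sum_{K\subseteq\tau\subseteq L}V_L(\tau),\qquad V_L(\tau)=\sum_{\tau\subseteq K\subseteq L}(-1)^{|K\setminus\tau|}N(K).\tag{1}$$

It is known that intersections of order about $\log_2n$ determine the higher ones [8, 16]. The next lemma uses order $d$. Its uniqueness step is the argument of Frankl and Pach [13].

**Lemma 1.** Suppose that for each $(d+1)$-set $L\subseteq q$ we know an *absent pattern*, that is, a set $\tau_L\subseteq L$ which is not a trace on $L$. Then all nonzero values of $V_q$ can be computed from $\{N(K):K\subseteq q,\ |K|\le d\}$ in time $(2+|q|/d)^{O(d)}$.

*Proof.* Let
$$\mathcal A=\{\tau\subseteq q:\ \tau\cap L\ne\tau_L\text{ for every }(d+1)\text{-set }L\subseteq q\}.$$
This family contains every trace on $q$, and it has VC dimension at most $d$. We list it by adding the words of $q$ one at a time and discarding extensions that violate a constraint. Each intermediate family also has VC dimension at most $d$, so it has at most $\Phi_d(|q|)$ members.

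By (1), each entry of $V_q$ solves the linear system
$$\sum_{\tau\in\mathcal A,\ \tau\supseteq K}V(\tau)=N(K),\qquad K\subseteq q,\ |K|\le d.$$
We claim that the solution is unique. Suppose $V\ne0$ solves the homogeneous system, and put $\hat V(K)=\sum_{\tau\supseteq K}V(\tau)$ for all $K\subseteq q$. A maximal set in the support of $V$ has $\hat V\ne0$. We can therefore choose a minimal $K$ with $\hat V(K)\ne0$, and necessarily $|K|>d$. For every $J\subseteq K$, inclusion–exclusion and minimality give
$$\sum_{\tau\in\mathcal A:\ \tau\cap K=J}V(\tau)=\pm\hat V(K)\ne0 .$$
So $\mathcal A$ shatters $K$, a contradiction.

The system has a 0/1 matrix with at most $\Phi_d(|q|)$ rows and columns. Exact Gaussian elimination solves it in time polynomial in that number. ∎

### 3.1 Shortcomings

Lemma 1 gives sums over records, whereas a search must return a record. It also needs the absent patterns. Storing all $(d+1)$-way intersections would supply them, at the price of another factor $M$ in space. The next section solves both problems with one device.

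## 4 The Counting Index

### 4.1 The New Index for Binary Data

Let $F\ge2$ bound the query length, and put $g(m)=\lceil8\ln(100\,\Phi_{d+1}(m))\rceil$. For each copy $j\le g(F)$ and level $0\le l\le\log_2n$, form a subcollection $\mathcal C_{j,l}$ by keeping each record independently with probability $2^{-l}$.

The *counting index* stores, for each subcollection, the nonzero sums $N(K)$ with $|K|\le d$. It also stores each record in a dictionary, for membership tests.

**Extracting a record.** Let $R\subseteq\mathcal C$ be a fixed nonempty set, and suppose we can evaluate $\sum_{x\in R\cap\mathcal C_{j,l}}v(x)$ for any $j$ and $l$. Level 0 reveals $a=|R|$. Take $l=\lfloor\log_2a\rfloor$ and $\pi=2^{-l}$. Each copy keeps exactly one member of $R$ with probability
$$a\pi(1-\pi)^{a-1}\ge e^{-2}.$$
In that case the sum is $(1,\mathrm{id}(x))$ and reveals the member. This is the standard sampling device for dynamic streams [12].

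**Finding an absent pattern.** Fix $L$ with $|L|=d+1$. In formula (1) for $V_L(\tau)$, the only term not stored is $(-1)^{|L\setminus\tau|}N(L)$. So, in every subcollection, we can evaluate:

- the difference $V_L(\tau)-V_L(\tau')$ when $|\tau|$ and $|\tau'|$ have the same parity;
- the sum $V_L(\tau)+V_L(\tau')$ when they have opposite parities.

Using the differences at level 0, find an even-size set $\tau_0$ of least multiplicity and an odd-size set $\tau_1$ of least multiplicity. Break ties by a fixed rule. Since $L$ is not shattered, at least one of these two is absent.

Let $R$ be the set of records whose trace on $L$ is $\tau_0$ or $\tau_1$. The sums tell us $|R|$. If $R$ is empty, both patterns are absent. Otherwise, use the sums to extract a member of $R$, and compute its trace with $d+1$ membership tests. That trace is one of $\tau_0,\tau_1$, so the other one is absent.

**Theorem 1.** Let $\mathcal C$ have VC dimension at most $d$. The counting index has size
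$$O\Big(d^2\log F\sum_{x\in\mathcal C}\Phi_d(|x|)\Big)=O_d(nM^d\log F).$$
Given $q$ with $|q|\le F$, it lists all traces on $q$ with their multiplicities, and returns a record realizing any one trace selected from this list. The time is $(2+|q|/d)^{O(d)}$. It succeeds with probability at least $0.99$ and otherwise reports failure. In particular, it solves MIPS exactly.

*Proof.* Each record lies in at most $2g(F)=O(d\log F)$ subcollections in expectation. In each it contributes to $\Phi_d(|x|)$ counters, whose keys take $O(d)$ cells. This gives the space bound.

To answer a query, find an absent pattern for every $(d+1)$-subset of $q$ and apply Lemma 1. A pattern absent from $\mathcal C$ is absent from every subcollection. Hence Lemma 1 evaluates $V_q(\tau)$ in any subcollection, and we can extract a record with the selected trace $\tau$.

There are at most $\Phi_{d+1}(|q|)$ extractions, and their target sets do not depend on the random subcollections. Use the first $g(|q|)$ copies for each. One extraction fails with probability at most
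$$(1-e^{-2})^{g(|q|)}\le\frac1{100\,\Phi_{d+1}(|q|)}.$$
A union bound completes the proof. ∎

For partial match, let $q$ be the set of specified positions. Three further properties follow from the construction.

- The proof only needs $q$ to contain no shattered $(d+1)$-set. The guarantee holds for such queries on *any* collection.
- Inserting or deleting a record changes only the counters to which it contributes.
- Replacing the random subcollections by the dyadic intervals of identifiers turns extraction into binary search. Queries then never fail. The factor $d\log F$ in the space becomes $\log n$, and the time gains a factor $\log n$.

### 4.2 Sampling the Records

We now allow an additive error $\eta$, in a weighted form that will be needed in Section 5. Records are real vectors with $\|x\|_1\le M$. A query is a function $w:\Omega\times\mathbb R\to[-1,1]$ that can be evaluated in constant time. It vanishes outside a given finite union $Q$ of intervals with $\mu(Q)\le F$. The *score* of $x$ is
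$$w(x)=\int_{E(x)}w\,d\mu .$$
For nonnegative vectors, the choice $w=\mathbf 1_{E(q)}$ gives $\sum_i\min(x_i,q_i)$. For binary vectors this is $|x\cap q|$.

Draw a Poisson process $Z$ of rate $\lambda=C_1dF/\eta^2$ on $\bigcup_xE(x)$, where $C_1=80000\,C_0^2$. Replace each record by the finite set $Z\cap E(x)$. Discard the records with more than $100\lambda M$ points, and the points lying in no remaining record. Build the counting index on what remains.

A query fails if $|Z\cap Q|>100\lambda F$. Otherwise it lists the traces on $Z\cap Q$ and returns a record whose trace $\tau$ maximizes $\sum_{z\in\tau}w(z)$.

**Theorem 2.** Let $\mathcal C$ have pseudo-dimension at most $d$. With probability at least $0.96$, the returned score is within $\eta$ of the maximum. The space is
$$n\,2^{O(d)}\,(2+FM/\eta^2)^d\,\log(2+F/\eta).$$
The query time is $(2+F/\eta)^{O(d)}$, plus one binary search for each interval of $Q$.

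*Proof.* Put $X_x=\sum_{z\in Z\cap E(x)}w(z)$, computed before anything is discarded. Then $\mathbb EX_x=\lambda w(x)$. Let $Z'$ be an independent copy of $Z$, with corresponding sums $X'_x$. Given $Z\cup Z'$, its points belong to $Z$ or $Z'$ according to independent fair coins. Jensen's inequality and Fact 2 give
$$\mathbb E\max_x|X_x-\lambda w(x)|\le\mathbb E\max_x|X_x-X'_x|\le C_0\sqrt{2d\lambda F}=\frac{\lambda\eta}{200}.$$
By Markov's inequality, each of the following fails with probability at most $0.01$:

- every estimate $X_x/\lambda$ is within $\eta/2$ of $w(x)$;
- a fixed optimal record is retained;
- $|Z\cap Q|\le100\lambda F$.

The counting index fails with probability at most $0.01$ as well. If none of these failures occurs, the answer is within $\eta$ of optimal. The sampled family has VC dimension at most $d$, so the space and time follow from Theorem 1. ∎

For binary data, a dictionary from words to their sample points replaces the binary searches. Taking $\eta=(1-c)S_0$ gives the following.

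**Corollary 1.** Let $S_0\le\min(F,M)$ and $\varepsilon=(1-c)S_0/F$. For queries of at most $F$ words, $c$-approximate MIPS can be solved with space $n(M/S_0)^d(2/\varepsilon)^{O(d)}$ and query time $O(|q|)+(2/\varepsilon)^{O(d)}$.

## 5 Near Neighbor Search in $\ell_p$

Fix $p\in[1,\infty)$ and a radius $r>0$. If some record is within distance $r$ of $q$, we must return one within $(1+\varepsilon)r$. Records and queries have at most $s\ge4$ nonzeros; for dense data take $s=D$. Constants in this section may depend on $p$.

The radius may be tiny compared with the norms of the records, so Theorem 2 does not apply directly. We first hash the records into clusters of diameter $O(r)$.

### 5.1 Hashing without Far Collisions

We bucket the records by random threshold tests. For each bucket we predict a center, and we discard the records far from it. The center is the one-inclusion prediction of [15], which also underlies Haussler's packing bound [14]. Its expected error depends on the sampling rate and not on the size of the universe.

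**Lemma 2.** Let $\mathcal C$ have pseudo-dimension at most $d$, and let $0<\theta<1$. In polynomial time one can draw disjoint clusters of records, each of $\ell_1$ diameter at most $4r/\theta^2$, and a rule sending each query to at most one cluster. If $x\in\mathcal C$ and $\|q-x\|_1\le r$, then $q$ is sent to a cluster containing $x$ with probability at least $(1-\theta)e^{-\theta d}$. The rule takes space $O(ns)$ and time $O(s\log n)$.

*Proof.* Cut each line $\{i\}\times\mathbb R$ at 0 and at all data values $x_i$. Call the bounded half-open pieces *atoms*. There are at most $ns$ atoms, and each $E(x)$ is a union of them. We may thus regard the records as sets of atoms, with VC dimension at most $d$. For each set $W$ of atoms, let Fact 3 define an orientation for the traces on $W$, depending only on $W$.

Draw a Poisson process $Z$ of rate $\lambda=\theta d/r$ on the union of the atoms, and let $S$ be the set of atoms it hits. The bucket of a vector $y$ is named by $Z\cap E(y)$. All records in a bucket have the same trace $\tau$ on $S$.

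The center $z$ of this bucket is a set of atoms that agrees with $\tau$ on $S$. For an atom $a\notin S$, consider $\tau$ and $\tau\cup\{a\}$. If only one is a trace on $S\cup\{a\}$, let $z$ follow it. If both are, let $z$ follow the head of the edge joining them. The cluster consists of the records in the bucket with
$$\mu(E(x)\triangle z)\le r+r/\theta^2 .$$
The diameter bound follows from the triangle inequality.

Now fix $q$ and $x$, and put $G=E(q)\triangle E(x)$. With probability at least $e^{-\lambda r}=e^{-\theta d}$, the process misses $G$, and then $q$ and $x$ share a bucket. Condition on this event. The atoms now enter $S$ independently, with probabilities $\pi_a=1-e^{-\lambda m_a}$, where $m_a=\mu(a\setminus G)$.

Let $o_a(W)$ indicate that $a\in W$ and that an edge in direction $a$ leaves the trace of $x$ on $W$. The center disagrees with $x$ on $a$ exactly when $a\notin S$ and $o_a(S\cup\{a\})=1$. The second condition is independent of whether $a\in S$. Since $m_a(1-\pi_a)\le\pi_a/\lambda$,
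$$\mathbb E\,\mu\big((E(x)\triangle z)\setminus G\big)=\sum_am_a(1-\pi_a)\,\mathbb E\,o_a(S\cup\{a\})\le\frac1\lambda\,\mathbb E\sum_ao_a(S)\le\frac d\lambda=\frac r\theta .$$
By Markov's inequality and $\mu(G)\le r$, the record $x$ is kept with conditional probability at least $1-\theta$.

Finally, a bucket is determined by the gap of $Z$ containing each coordinate. Store only the gaps that contain 0 or a data value. This requires generating only the first and last sample point of each atom. A query locates its nonzero coordinates by binary search. If one falls in an unstored gap, its bucket is empty. Otherwise it looks up the list of its gaps that differ from those of the zero vector. ∎

### 5.2 From $\ell_1$ to $\ell_p$

Let $\psi(t)=\mathrm{sign}(t)|t|^p$, applied coordinatewise. This is the Mazur map, and it preserves pseudo-dimension. Its use for near neighbor search, and its repeated application to shrinking clusters, follow [6, 18]. We have
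$$2^{1-p}\|u-u'\|_p^p\le\|\psi(u)-\psi(u')\|_1\le p\,\|u-u'\|_p\,(\|u\|_p+\|u'\|_p)^{p-1}.\tag{2}$$
The left inequality holds coordinate by coordinate. The right one follows from the mean value theorem and Hölder's inequality.

**Lemma 3.** The conclusion of Lemma 2 holds in $\ell_p$, with cluster diameter at most $8^{4p}r$ and success probability at least $e^{-d/2}/4$. The space and time increase by a factor $O(\log\log s)$.

*Proof.* Start with a grid of side $4sr$, shifted by one uniform offset in all coordinates. A pair within $\ell_p$ distance $r$ has $\ell_1$ distance at most $2sr$, so it is separated with probability at most $1/2$. The records in one grid cell have diameter at most $8s^2r$.

Suppose the current clusters have diameter at most $Hr$, where $H\ge8^{4p}$. In each cluster choose a record $y$ and apply the map $x\mapsto\psi(x-y)$. The images have at most $2s$ nonzeros. By (2), a member and a query within distance $r$ of it have images within $\ell_1$ distance
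$$r_1=p(3H)^{p-1}r^p .$$
Apply Lemma 2 with radius $r_1$, with $\theta=H^{-1/4}$, and with fresh randomness. By (2) again, the new clusters have $\ell_p$ diameter at most
$$\big(2^{p-1}\cdot4r_1\sqrt H\big)^{1/p}\le8H^{1-1/(2p)}r\le H^{1-1/(4p)}r .$$

Replace $H$ by $H^{1-1/(4p)}$ and repeat until $H<8^{4p}$. This takes $O(\log\log s)$ rounds. Each round divides $H$ by at least 8, so
$$\sum\theta\le\frac18\sum_{j\ge0}8^{-j/4}<\frac12 .$$
The success probability is at least $\frac12\prod(1-\theta)e^{-\theta d}\ge e^{-d/2}/4$. ∎

### 5.3 An Asymmetric Transformation inside a Cluster

Inside a cluster, we transform records into sets and the query into a weight function, so that distance becomes a score.

**Theorem 3.** Let $\mathcal C\subset\mathbb R^D$ have pseudo-dimension at most $d$, and let $0<\varepsilon<1$. Then $(1+\varepsilon)$-approximate near neighbor search in $\ell_p$ can be solved with success probability $0.9$, using
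$$\text{space }\ (2/\varepsilon)^{O(d)}\,ns\log\log s\qquad\text{and query time }\ (2/\varepsilon)^{O(d)}\,s\log n\log\log s .$$
The expected preprocessing time is $(2/\varepsilon)^{O(d)}\,\mathrm{poly}(n,s)$.

*Proof.* Suppose Lemma 3 sends $q$ to a cluster containing a record within distance $r$. Move a fixed member of the cluster to the origin, and divide all vectors by $(8^{4p}+1)r$. Now $q$ and all members have norm at most 1. It suffices to minimize $\|q-x\|_p^p$ to within $\varepsilon(8^{4p}+1)^{-p}$.

Put $\gamma(a)=1-\mathrm{sign}(1-a)|1-a|^{p-1}$. Differentiating $|q_i|^p+|t|^p-|t-q_i|^p$ with respect to $u=\psi(t)$ gives $\mathrm{sign}(t)\,\gamma(q_i/t)$. The expression vanishes at $t=0$, so
$$\|q-x\|_p^p=\|q\|_p^p+\|x\|_p^p-\int_{E(\psi(x))}\gamma(q_i/t)\,d\mu(i,u),\qquad t=\psi^{-1}(u).\tag{3}$$
There is a constant $C_p$ such that $|\gamma(a)|\le C_p|a|$ for $|a|\le\frac12$, and $|\gamma(a)|\le C_p|a|^{p-1}$ for $|a|\ge\frac12$.

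For $0<\delta\le\frac12$, restrict the integral to
$$Q=\{(i,u):\ q_i\ne0,\ \ \delta|q_i|\le|t|\le|q_i|/\delta\}.$$
This changes it by $O(\delta)$:

- Since $du=p|t|^{p-1}dt$, the region $|t|<\delta|q_i|$ contributes at most $pC_p\delta\|q\|_p^p$ in absolute value.
- The region $|t|>|q_i|/\delta$ contributes at most $C_p\delta\|x\|_p^p$.

The set $Q$ consists of $O(s)$ intervals of total length at most $2\delta^{-p}$. On $Q$ we have $|\gamma(q_i/t)|\le C_p\delta^{1-p}$.

Split the cluster into $O(1/\delta)$ groups, in each of which $\|x\|_p^p$ varies by at most $\delta$. In each group apply Theorem 2 to the vectors $\psi(x)$, with
$$w=C_p^{-1}\delta^{p-1}\gamma(q_i/t)\,\mathbf 1_Q,\qquad M=1,\qquad F=2\delta^{-p},\qquad\eta=\delta^p .$$
By (3), the group of the near record returns, with probability at least $0.96$, a record whose value of $\|q-x\|_p^p$ exceeds that of the near record by at most $O(\delta)$. Choose $\delta$ to be a small enough constant multiple of $\varepsilon$.

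Repeat the whole construction $O(e^{d/2})$ times, compute the distances of all returned records, and output the closest. The bounds follow from Lemma 3 and Theorem 2. ∎

**Corollary 2.** For records and queries in the Euclidean unit ball, the maximum inner product can be found to additive error $\varepsilon$ within the bounds of Theorem 3.

*Proof.* Normalize $q$ and use the padding $x\mapsto[x;\sqrt{1-\|x\|_2^2}]$, $q\mapsto[q;0]$ of [21]. The squared distance becomes $2-2q^Tx$, and the pseudo-dimension is at most $d+1$. Apply Theorem 3 at the radii $\varepsilon,2\varepsilon,\dots,\lceil2/\varepsilon\rceil\varepsilon$ and keep the best answer. The error is $O(\varepsilon)$; rescale $\varepsilon$. ∎

## 6 Theoretical Comparisons

### 6.1 Comparison with Hashing

Fix $c$, $M/S_0$ and $F/S_0$. The hashing bounds of [2, 10, 24] then have polynomial overhead in $n$. The overhead in Corollary 1 is constant for fixed $d$, and it is $n^{o(1)}$ whenever $d=o(\log n)$.

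The latter case includes a model of the power-law data that motivated [24]. Let $D=n^{O(1)}$, and let each record contain word $i$ independently with probability at most $Ai^{-\alpha}$, for constants $A,\alpha>0$. A shattered set of $2h$ words has $h$ words of index greater than $h$, and at least $2^h$ records contain all of those. This has probability at most
$$D^h\big(n(Ah^{-\alpha})^h\big)^{2^h}.$$
Hence $d=O(\log n/\log\log n)$ with high probability.

### 6.2 The Space Exponent Is Optimal for Keyed Indexes

A *keyed index with budget $b$* attaches at most $b$ bits to each of some sets $K\subseteq\Omega$, called its keys. A query may read the entries of *all* keys contained in $q$, and may inspect $b$ records by identifier. Computation and shared randomness are free. For fixed $d$ and $F$, the counting index is a keyed index with polylogarithmic budget. So are hash tables whose buckets are named by query words and truncated to polylogarithmic total length per key.

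**Fact 4** (Yao [26]; see [11] for the average case). An algorithm with $a\ge1$ bits of advice about a uniformly random permutation of $n$ items, and $T\ge1$ evaluations of it, inverts a uniform item with probability at most $(aT/n)\,\mathrm{polylog}\,n$.

**Theorem 4.** Fix $d\ge1$, $c\in(0,1)$, $S_0=\lceil d/c\rceil$ and $M\ge S_0$. Let $n=B^d$ for a sufficiently large prime $B$. Suppose a keyed index with budget $n^{1/(3d)}$ solves $c$-approximate MIPS with probability $2/3$, for queries of $S_0$ words, on all collections of $n$ records of size $M$ and VC dimension at most $d$. Then on some such collection its expected number of keys is at least $\frac12n(M/S_0)^d$.

*Proof.* Take as records the graphs of all polynomials of degree less than $d$ over $\mathbb F_B$, evaluated at $M$ fixed points. Two records share at most $d-1$ words, so no $(d+1)$-set is shattered. Assign identifiers by a uniformly random permutation. Let $q$ be a uniform $S_0$-subset of a uniform record. Since $d-1<cS_0$, that record is the only valid answer.

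A key with at least $d$ words lies in at most one record. It therefore lies in $q$ with probability at most $(S_0/M)^d/n$. If the claimed bound fails, then with probability at least $1/6$ the query succeeds while seeing only shorter keys.

There are $O(B^{d-1})$ possible shorter keys, so their entries take $O(B^{d-2/3})$ bits in total. Treat these bits as advice. Given a polynomial, we can draw $q$ and simulate the query as if no longer key were present. This recovers the identifier with probability at least $1/6$, using $B^{1/3}$ evaluations of the permutation. After fixing the shared randomness, Fact 4 bounds this probability by $B^{-1/3}\,\mathrm{polylog}\,B$, a contradiction. ∎

### 6.3 Bounded VC Dimension Is Necessary

The next bound holds for arbitrary data structures. It uses the communication view of cell probes from [20]; see [22] for related bounds on exact partial match.

**Theorem 5.** Fix $c\in(0,1)$. Consider a randomized data structure for arbitrary collections of $n$ subsets of $\{1,\dots,n\}$, with $S\ge2$ cells of $b\le n^{1/4}$ bits. Suppose that, given $q$ contained in some record, it makes $t$ probes and returns the identifier of a record of containment at least $c$ with probability $2/3$. Then $t\log S=\Omega_c(\log^2n)$.

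*Proof.* Logarithms are to base 2, and we may assume $t\le\log^2n$. Put $\theta=2^{-2/c}$ and $f=\lceil2\log n\rceil$. Let $\mu_0$ be the uniform distribution on queries of size $f$. Let $\nu$ be the distribution on collections in which each record contains each word independently with probability $\theta$.

Draw from $\mu_0\times\nu$, choose $J$ uniformly, and add $q$ to record $x_J$. Another record has containment at least $c$ with probability at most $n2^f\theta^{cf}\le1/n$. We can therefore fix the randomness of the structure so that it outputs $J$ with probability at least $1/2$.

A transcript $\sigma$ lists the probed addresses, their contents, and the output $j(\sigma)$. Let $A_\sigma$ be the set of queries that produce these addresses and this output when given these contents. Let $B_\sigma$ be the set of collections whose memory agrees with $\sigma$. The products $A_\sigma\times B_\sigma$ partition the inputs, and
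$$\sum_\sigma\mu_0(A_\sigma)\le2^{bt},\qquad\sum_\sigma\nu(B_\sigma)\le nS^t .$$
For nonempty $A_\sigma$, put $g_\sigma(x)=\theta^{-f}\Pr_{q\in A_\sigma}[q\subseteq x]$. The probability of outputting $J$ equals
$$\frac1n\sum_\sigma\mu_0(A_\sigma)\ \mathbb E_\nu\big[\mathbf 1_{B_\sigma}\,g_\sigma(x_{j(\sigma)})\big].\tag{4}$$

Let $k=\lfloor\frac c4\log n\rfloor$ and $\beta=(2/\theta)^fn^{-k/2}$. We split (4) into three parts.

*Small query sets.* Since $g_\sigma\le\theta^{-f}$, the transcripts with $\mu_0(A_\sigma)<\beta$ contribute at most $\beta\theta^{-f}S^t$.

*Small values.* The terms with $g_\sigma(x_{j(\sigma)})\le n/10$ contribute at most $1/10$.

*The remainder.* Suppose $\mu_0(A_\sigma)\ge\beta$. For any set $W$ of at most $\sqrt n$ words,
$$\Pr_{q\in A_\sigma}\big[|q\cap W|\ge k\big]\le\beta^{-1}2^fn^{-k/2}=\theta^f .$$
Hence $\mathbb E_{q\in A_\sigma}\theta^{-|q\cap W|}\le\theta^{-k}+1\le2\sqrt n$. Let $m=\lfloor\sqrt n/f\rfloor$, and draw $q_1,\dots,q_m$ independently from $A_\sigma$. Exposing them in order gives
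$$\mathbb E_x\,g_\sigma(x)^m=\mathbb E\prod_{i\le m}\theta^{-|q_i\cap(q_1\cup\dots\cup q_{i-1})|}\le(2\sqrt n)^m .$$
Thus $\mathbb E[g_\sigma\mathbf 1_{g_\sigma>n/10}]\le(n/10)(20/\sqrt n)^m$. The remainder contributes at most $2^{bt}(20/\sqrt n)^m=o(1)$.

It follows that $\beta\theta^{-f}S^t\ge1/4$ for large $n$. So $S^t\ge n^{k/2-O_c(1)}$, as required. ∎

Call a class of collections *hereditary* if it is closed under deleting and renaming records and words.

**Corollary 3.** For every hereditary class, exactly one of the following holds.

1. The VC dimension is bounded. For every $\varepsilon>0$, an index of size $\mathrm{poly}(n,D)$ finds a record within $\varepsilon$ of the maximum containment using $O(1)$ probes, whatever the sizes of the records and the query.
2. The VC dimension is unbounded. For every $c\in(0,1)$, any index of size $\mathrm{poly}(n,D)$ for $c$-approximate search needs $\Omega(\log n)$ probes.

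*Proof.* In the first case, let the query sample $O(d/\varepsilon^2)$ of its own words with replacement. By symmetrization and Fact 2, the sample estimates every containment to within $\varepsilon/2$ with probability $0.99$. Apply Theorem 1 to the sample and select the trace with the best estimate.

In the second case the class contains every collection, since any collection is obtained by deletions from one with a large enough shattered set. (This observation is also stated in [3].) Theorem 5 then applies. ∎

## 7 Conclusion and Future Work

Padding makes the ranking of records independent of their sizes. For collections of bounded VC dimension, counters make the query time independent of both their sizes and their number, even for exact answers. Among hereditary classes, this condition is also necessary for constant-probe approximate search in polynomial space. Together with hashing into clusters of bounded diameter, the same index shows that pseudo-dimension can replace ambient dimension for near neighbor search in every $\ell_p$ with $p<\infty$.

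**Future work:** We have not optimized the constants in the exponents or evaluated the index on real data. One open question is whether similar guarantees hold when the records are only close to an unknown family of small dimension. Another is whether the space bound of Theorem 4 extends beyond keyed indexes.
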